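# Improving the Error Bounds for Nested Fixed-Point Estimation of Static BLP Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator of Berry, Levinsohn and Pakes (1995) is usually computed with an inner loop that inverts market shares up to a tolerance $\epsilon$. Dubé, Fox and Su bounded the resulting error in the estimates by a multiple of $\sqrt\epsilon$, and Lee and Seo obtained order $\epsilon$ under their own assumptions. Neither bound falls with the number of markets $T$. We study global minimizers in the static model, assuming a fixed number of simulation draws, bounded smooth inputs, a well-separated GMM minimum and nondegenerate starting values.

For the standard stopping rule, we remove the Lipschitz constant from the square-root term and show that the error is $O(\epsilon\log(1/\epsilon))$ outside a sparse set of tolerances. Both orders are attained. With i.i.d. markets and continuously distributed contraction rates, we also derive the exact first-order bias. We then give a randomized stopping rule for the same contraction mapping whose error is $O_p(\epsilon^{\sigma}/\sqrt T)$, with $\sigma>1$. It adds a bounded expected number of iterations per market. With i.i.d. markets and standard identification conditions, it is root-$T$ consistent and asymptotically normal at every fixed tolerance $\epsilon\le1$.

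## 1 Introduction

The random coefficients logit model of Berry, Levinsohn and Pakes (1995), hereafter BLP, is a standard tool for estimating demand from market-level data. Its moment conditions involve demand shocks that have no closed form. The nested fixed-point (NFP) algorithm recovers them, at each trial parameter, by running a contraction mapping until a step is shorter than a tolerance $\epsilon$. The researcher therefore minimizes an approximation to the GMM objective.

Dubé, Fox and Su (2008, 2012), hereafter DFS, asked how much this matters. Let $\hat\theta$ minimize the approximate objective, let $\theta^*$ minimize the exact one, and let $L$ be the Lipschitz constant of the contraction. Theorem 5 and equation (7) of their 2008 paper give

$$\|\hat\theta-\theta^*\|=O\left(\sqrt{\tfrac{L}{1-L}\,\epsilon}\right).\tag{1}$$

They observe that this error, unlike sampling error, need not disappear as data accumulate. The closest later work we know is Lee and Seo (2016). Under their own assumptions, they obtain a bound of order $\epsilon$ for the contraction mapping and a smaller one for Newton's method. These bounds also do not improve with the number of markets $T$.

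Our first goal is to find the true size of the error in (1). In a fixed sample, the square root comes from jumps in the iteration count, and its coefficient can be bounded without reference to $L$. Outside a sparse set of tolerances, the error is $O(\epsilon\log(1/\epsilon))$. In overidentified models neither order can be improved in general. In large i.i.d. samples with continuously distributed contraction rates, the leading bias is $\epsilon b$ for an explicit vector $b$.

Our second goal is to make the numerical error shrink with the sample. We keep the BLP iteration and change when it stops and what it reports. Our main result, Theorem 4, applies to any data set with bounded smooth inputs and a well-separated minimum. The resulting estimator $\tilde\theta$ satisfies

$$\|\tilde\theta-\theta^*\|\le C\,\epsilon^{\sigma}\sqrt{\frac{\log(2/\alpha)}{T}}$$

with probability at least $1-\alpha$. Here $\sigma>1$, and $C$ does not depend on $\epsilon$, $\alpha$ or $T$. The rule uses no derivatives, and its expected cost is at most about that of dividing the tolerance by four. A variant with Newton steps has $\sigma=2$. Higher powers of $\epsilon$ are available from many acceleration schemes, so the main gain is the factor $T^{-1/2}$.

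Several of our tools are borrowed. The expansion of the iterates follows the argument of Koenigs (1884). Griewank et al. (1993) study how derivatives of iterates lag behind the iterates, which is the source of our logarithm. The new rule combines extrapolation in the manner of Aitken (1926) with the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015), which Beatson and Adams (2019) apply to inner loops in machine learning. The principle that unbiased errors average out when they enter moments linearly goes back to McFadden (1989). Kristensen and Salanié (2017) study bias corrections for approximate estimators in general.

A separate literature accelerates the inner loop (Reynaerts, Varadhan and Nash 2012; Conlon and Gortmaker 2020; Fukasawa 2024). Other papers replace it with constrained or sequential methods (DFS; Lee and Seo 2015; Aguirregabiria, Liu and Luo 2026; Fukasawa 2026). Our subject is the error that remains when an inner loop is stopped early.

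Sections 2 and 3 describe the model and the estimator. Section 4 analyzes the standard stopping rule, and Section 5 presents the randomized rule. The appendix contains all proofs.

## 2 The Demand Model

Each market $t=1,\dots,T$ has $J$ products and an outside good. Consumer tastes are represented by $n$ simulation draws, which may come from any distribution. Apart from a logit error, draw $i$ obtains utility $\mu_{ijt}(\theta)+\xi_{jt}$ from product $j$. The first term collects prices, characteristics and random coefficients. The second is the demand shock. Dropping the market subscript, predicted shares are

$$s_j(\xi)=\frac1n\sum_{i=1}^np_{ij},\qquad p_{ij}=\frac{\exp(\mu_{ij}+\xi_j)}{1+\sum_{k=1}^J\exp(\mu_{ik}+\xi_k)},\qquad s_0=1-\sum_{j=1}^Js_j .$$

Observed shares are $S=(S_1,\dots,S_J)$, with outside share $S_0$. When all $J+1$ shares are positive, $s(\xi)=S$ has a unique solution $\xi^*$ (Berry 1994). We write $\xi_t(\theta)$ for this solution in market $t$.

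## 3 The GMM Estimator and the Inner Loop

Let $Z_t$ be the matrix of instruments, with rows $z_{jt}'$. We absorb the square root of the weighting matrix into $Z_t$. The exact estimator $\theta^*$ minimizes

$$Q(\theta)=\|g(\theta)\|^2,\qquad g(\theta)=\frac1T\sum_{t=1}^TZ_t'\xi_t(\theta),$$

over a set $\Theta$. NFP starts from a value $\xi^0$ and iterates

$$\xi^{h+1}=F(\xi^h),\qquad F(\xi)=\xi+\log S-\log s(\xi).$$

Write $\Delta_h=\xi^{h+1}-\xi^h$ and $d_h=\|\Delta_h\|_\infty$. The *standard rule* finds the first index $N$ with $d_N\le\epsilon$ and reports $\xi^{N+1}$. It is applied separately in each market.

Let $Q_\epsilon$ be the objective built from the reported shocks. Because it is discontinuous, we let $\hat\theta$ be any point with $Q_\epsilon(\hat\theta)\le\inf_\Theta Q_\epsilon+\epsilon^3$.

**Assumption 1.** *The set $\Theta$ is compact and convex. The numbers of products, draws, parameters and instruments are fixed. The inputs $\omega_t(\theta)=(\mu_t(\theta),S_t,\xi_t^0(\theta))$ are twice continuously differentiable in $\theta$ and lie in a compact set $\mathcal K$ on which all $J+1$ shares are positive. Their first two derivatives and the $Z_t$ are bounded. Neither $\mathcal K$ nor the bounds depend on $t$ or $T$.*

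**Assumption 2.** *The point $\theta^*$ is interior, and for some $\kappa>0$, $Q(\theta)-Q(\theta^*)\ge\kappa\|\theta-\theta^*\|^2$ on $\Theta$.*

For a fixed data set, Assumption 1 amounts to smoothness, and Assumption 2 holds whenever the minimizer is unique, interior and has a nonsingular Hessian. Assumption 1 makes the starting value a function of $\theta$ and the data. It excludes warm starts, under which the objective depends on the history of the search.

## 4 The Numerical Error of the Standard Stopping Rule

### 4.1 The Path of the Contraction Mapping

The Jacobian of $F$ is the matrix $M(\xi)$ with entries $\sum_ip_{ij}p_{ik}/(ns_j)$. Its entries are positive and its row sums are below one. The iterates therefore stay in a bounded set, and there is an $L<1$ such that, throughout $\mathcal K$,

$$d_{h+1}\le Ld_h,\qquad \|\xi^{N+1}-\xi^*\|_\infty\le\frac{L}{1-L}\,\epsilon.\tag{2}$$

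The matrix $M(\xi^*)$ is a positive diagonal matrix times a positive semidefinite one, so its eigenvalues are real and nonnegative. By Perron's theorem the largest, $\lambda\in(0,1)$, is simple and has a positive eigenvector. Let $\lambda_{(2)}$ be the next largest, or zero if $J=1$. Define

$$\bar\sigma=\min_{\mathcal K}\frac{\log\max\{\lambda^2,\lambda_{(2)}\}}{\log\lambda}\in(1,2].$$

Throughout, $\sigma$ is any fixed number in $(1,\bar\sigma)$.

**Theorem 1.** *There is a real analytic function $a(\omega)$, equal to a multiple of the Perron eigenvector, such that on $\mathcal K$*

$$\xi^h-\xi^*=\lambda^h(a+r_h),$$

*where $r_h$ and its first two derivatives in $\omega$ are bounded by $C\lambda^{(\sigma-1)h}$. If $\xi^0>\xi^*$ in every coordinate, then $a>0$. If $\xi^0<\xi^*$ in every coordinate, then $a<0$.*

**Assumption 3.** *The starting values are nondegenerate: $a\ne0$ on $\mathcal K$.*

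The researcher can always arrange this. The ratio $S_j/S_0$ equals $e^{\xi_j^*}$ times a weighted average of the $e^{\mu_{ij}}$. So if $\bar\mu$ exceeds every $|\mu_{ij}|$, the two starts

$$\xi^{\pm}_j=\log(S_j/S_0)\pm\bar\mu\tag{3}$$

lie strictly above and below the solution. Under Assumption 3 we write $v=a/\|a\|_\infty$ for the direction from which the iterates arrive.

### 4.2 Finite Sample Error in the Parameter Estimates

Let $\ell=\log(1/\epsilon)$, $\rho=\|g(\theta^*)\|$ and $\bar z=T^{-1}\sum_{t,j}\|z_{jt}\|$. With all terms evaluated at $\theta^*$, define

$$\psi_t=\frac2T\,\lambda_t\,g(\theta^*)'Z_t'v_t,\qquad \zeta_t=\frac{\psi_t\,\nabla_\theta\lambda_t}{\lambda_t(1-\lambda_t)\log(1/\lambda_t)} .$$

When the iteration count in market $t$ rises by one, $Q_\epsilon$ jumps by about $-\epsilon\psi_t$. The *logarithmic measure* of a set of tolerances is the integral of $d\epsilon/\epsilon$ over that set.

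**Theorem 2.** *Fix the data and let Assumptions 1–3 hold. As $\epsilon\to0$:*

*(a) For every tolerance, $\|\hat\theta-\theta^*\|\le\sqrt{2\bar z\rho\,\epsilon/\kappa}+O(\epsilon\ell)$.*

*(b) Outside a set $\mathcal E$ of tolerances of finite logarithmic measure,*

$$\hat\theta-\theta^*=-\ell\,[\nabla^2Q(\theta^*)]^{-1}\sum_{t=1}^Td_t^*\zeta_t+o(\epsilon\ell)=O(\epsilon\ell),$$

*where $d_t^*\le\epsilon$ is the length of the last step in market $t$ at $\theta^*$.*

*(c) Suppose that some market $t$ has $\zeta_t\neq0$, and that $\log\lambda_t/\log\lambda_{t'}$ is irrational for all $t'\ne t$. Then $\limsup\|\hat\theta-\theta^*\|/\sqrt\epsilon>0$. Moreover, for some $c>0$, we have $\|\hat\theta-\theta^*\|\ge c\,\epsilon\ell$ on a set of tolerances of infinite logarithmic measure.*

Part (a) removes $L/(1-L)$ from the leading term of (1), although the constant in the remainder still depends on the contraction. Part (b) shows that the square root matters only at rare tolerances.

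Part (c) shows that both orders are sharp. Thus no bound of order $\epsilon$ holds for the global minimizer under Assumptions 1–3 alone. A linear bound needs further conditions, such as $\rho=0$, or a different definition of the computed estimate.

For an example that satisfies (c), take $J=1$, $n=2$, $T=2$ and a scalar $\theta\in[0,1]$. Use market dummies as instruments and either start in (3). Let $\mu_1=(0,2\theta)$ with inside share $1/2$, and $\mu_2=(\theta,\theta)$ with inside share $4/5$. Then $\xi_1=-\theta$, $\xi_2=\log4-\theta$ and $\theta^*=\log2$. The rate $\lambda_1=(1+e^{2\theta})/(1+e^\theta)^2$ equals $5/9$ at $\theta^*$, and $\lambda_2=4/5$. Both $\psi_1$ and $\nabla\lambda_1$ are nonzero, and $\log(5/9)/\log(4/5)$ is irrational.

### 4.3 The Exact Large Sample Bias

As in the experiments of DFS, we set simulation error aside by treating the model with $n$ draws as the true one.

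**Assumption 4.** *Markets are i.i.d., the weighting matrix is nonrandom, and Assumption 1 holds with a nonrandom $\mathcal K$ and nonrandom bounds. The function $E[Z_t'\xi_t(\theta)]$ vanishes only at an interior point $\theta^0$, where its Jacobian $G$ has full column rank.*

Write $P=(G'G)^{-1}G'$. The exact estimator has asymptotic variance $V=P\operatorname{Var}(Z_t'\xi_t(\theta^0))P'$.

**Theorem 3.** *Let Assumptions 3 and 4 hold, and suppose that $\lambda_t(\theta^0)$ has a Lebesgue density. For every sequence of tolerances with $\epsilon\to0$ as $T\to\infty$,*

$$\hat\theta-\theta^*=\epsilon\,b+o_p(\epsilon+T^{-1/2}),\qquad b=-P\,E\left[\frac{\lambda_t}{\log(1/\lambda_t)}\,Z_t'v_t\right],$$

*where $\lambda_t$ and $v_t$ are evaluated at $\theta^0$.*

If $\sqrt T\epsilon\to c<\infty$, then $\sqrt T(\hat\theta-\theta^0)$ converges to $N(cb,V)$. When $b\ne0$, a vanishing tolerance makes NFP first-order equivalent to exact GMM if and only if $\epsilon=o(T^{-1/2})$. The case $b\neq0$ occurs, for example, in an exactly identified model with a constant among the instruments and all starts above the solution.

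The formula also shows that the bias depends on the starting values. Suppose each market starts at $\xi^+$ or $\xi^-$ according to an independent fair coin, held fixed during the search. Then $v_t$ has a symmetric random sign, so $b=0$, with no change to the stopping rule.

## 5 A Randomized Stopping Rule to Remove the Bias

Random starts cancel the leading term of the bias. We now make the reported shocks exactly unbiased, and also continuous in $\theta$.

### 5.1 The Algorithm

Start the BLP iteration at

$$\xi_j^0=\log S_j-\log\Big(\frac1n\sum_ie^{\mu_{ij}}\Big),\tag{4}$$

and take $\mathcal K$ to consist of inputs with this start. Then $s_j(\xi^0)<S_j$, so $\Delta_0>0$. Because $M$ is positive, every later step is positive too. The iterates rise strictly to $\xi^*$, and Assumption 3 holds automatically.

The excess outside share $x_h=s_0(\xi^h)-S_0$ falls strictly to zero. We use it to index the polygonal path through the iterates. For $x>0$, set

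$$\xi[x]=\xi^0+\sum_{h\ge0}\min\left\{1,\ \frac{\max\{x_h-x,0\}}{x_h-x_{h+1}}\right\}\Delta_h.\tag{5}$$

The sum is finite, $\xi[x_h]=\xi^h$, and $\xi[x]$ is linear between these points.

Before the parameter search, draw independent integers $K_1,\dots,K_T$, independently of the data, with $\Pr(K_t=k)=2^{-k}$ for $k\ge1$. Hold them fixed. The *randomized rule* iterates in market $t$ until $x_h\le2^{-K_t}\epsilon$ and reports

$$\tilde\xi_t=\xi_t[\epsilon]+2^{K_t}\left(\xi_t[2^{-K_t}\epsilon]-\xi_t[2^{1-K_t}\epsilon]\right).\tag{6}$$

Let $\tilde\theta$ minimize the resulting GMM objective, which is continuous. The *Newton variant* applies the step $\Psi(\xi)=\xi+(I-M(\xi))^{-1}(F(\xi)-\xi)$ to each of the three points in (6) before combining them.

The extra cost is small. We have $x_h=\sum_jS_j(1-e^{-\Delta_{h,j}})\le d_h$, and (2) gives $d_{N+k}\le L^k\epsilon$. Since $EK_t=2$, the rule uses on average at most

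$$1+\frac{\log4}{\log(1/L)}$$

more share evaluations per market than the standard rule from the same start.

### 5.2 Finite Sample Error

**Theorem 4.** *Let Assumptions 1 and 2 hold, with the start (4), and fix $\sigma\in(1,\bar\sigma)$. There is a constant $C$, depending only on $\sigma$, $\kappa$ and the sets, dimensions and bounds in Assumption 1, with the following property. For all $T\ge1$, $\epsilon\in(0,1]$ and $\alpha\in(0,1)$,*

$$\|\tilde\theta-\theta^*\|\le C\,\epsilon^\sigma\sqrt{\frac{\log(2/\alpha)}{T}}$$

*with probability at least $1-\alpha$ over $K_1,\dots,K_T$. In addition, $\|\tilde\theta-\theta^*\|\le C\epsilon^\sigma$ for every realization. For the Newton variant, both bounds hold with $\epsilon^2$ in place of $\epsilon^\sigma$.*

The data are fixed in this theorem, so it requires neither independent markets nor a correctly specified model. There are no exceptional tolerances. The error is $o(\epsilon)$ even when $T=1$, and it shrinks with $T$ at the same rate as sampling error. The constant $C$ depends on $\mathcal K$ and may be large when the contraction is slow.

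### 5.3 Large Sample Inference at a Fixed Tolerance

**Theorem 5.** *Let Assumption 4 hold, with the start (4).*

*(a) For every sequence of tolerances in $(0,1]$, $\sqrt T(\tilde\theta-\theta^*)=O_p(\epsilon^\sigma)$.*

*(b) For every fixed $\epsilon\in(0,1]$, $\sqrt T(\tilde\theta-\theta^0)$ converges in distribution to $N(0,V_\epsilon)$, where*

$$V_\epsilon=P\operatorname{Var}(Z_t'\tilde\xi_t(\theta^0))P',\qquad\|V_\epsilon-V\|\le C\epsilon^{2\sigma}.$$

The bound (1) guarantees first-order equivalence with exact GMM when $\epsilon=o(1/T)$, and a linear bound does so when $\epsilon=o(T^{-1/2})$. Under the randomized rule, any tolerance that tends to zero suffices. A fixed tolerance adds variance but no first-order bias, and $V_\epsilon$ is the usual sandwich formula applied to the reported shocks.

## 6 Conclusions

Under our assumptions, the standard NFP estimator has numerical error $O(\sqrt\epsilon)$ at the worst tolerances and $O(\epsilon\log(1/\epsilon))$ at typical ones, and both orders can occur. Its large sample bias depends on the rate and direction in which the inner loop approaches its limit. Interpolation and one random integer per market reduce the error to $O_p(\epsilon^\sigma/\sqrt T)$.

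These results concern global minimizers in the static model, computed in exact arithmetic. They do not cover local minima, simulation error, a growing number of products or dynamic demand.

## References

[1] Aguirregabiria, V., H. Liu and Y. Luo (2026), Nested Pseudo-GMM Estimation of Demand for Differentiated Products. arXiv:2602.05137.

[2] Aitken, A. C. (1926), On Bernoulli's Numerical Solution of Algebraic Equations. *Proceedings of the Royal Society of Edinburgh*, 46.

[3] Beatson, A. and R. P. Adams (2019), Efficient Optimization of Loops and Limits with Randomized Telescoping Sums. *International Conference on Machine Learning*.

[4] Berry, S. (1994), Estimating Discrete-Choice Models of Product Differentiation. *RAND Journal of Economics*, 25(2).

[5] Berry, S., J. Levinsohn and A. Pakes (1995), Automobile Prices in Market Equilibrium. *Econometrica*, 63(4).

[6] Conlon, C. and J. Gortmaker (2020), Best Practices for Differentiated Products Demand Estimation with PyBLP. *RAND Journal of Economics*, 51(4).

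[7] Dubé, J.-P., J. T. Fox and C.-L. Su (2008), Improving the Numerical Performance of BLP Static and Dynamic Discrete Choice Random Coefficients Demand Estimation. Working paper. Revised version (2012) in *Econometrica*, 80(5).

[8] Fukasawa, T. (2024), Fast and Simple Inner-Loop Algorithms of Static/Dynamic BLP Estimations. arXiv:2404.04494.

[9] Fukasawa, T. (2026), Sequential Algorithm for Structural Estimations with Equilibrium Constraints. arXiv:2606.04356.

[10] Griewank, A., C. Bischof, G. Corliss, A. Carle and K. Williamson (1993), Derivative Convergence for Iterative Equation Solvers. *Optimization Methods and Software*, 2.

[11] Koenigs, G. (1884), Recherches sur les intégrales de certaines équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 3rd series, 1.

[12] Kristensen, D. and B. Salanié (2017), Higher-Order Properties of Approximate Estimators. *Journal of Econometrics*, 198(2).

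[13] Lee, J. and K. Seo (2015), A Computationally Fast Estimator for Random Coefficients Logit Demand Models Using Aggregate Data. *RAND Journal of Economics*, 46(1).

[14] Lee, J. and K. Seo (2016), Revisiting the Nested Fixed-Point Algorithm in BLP Random Coefficients Demand Estimation. *Economics Letters*, 149.

[15] McFadden, D. (1989), A Method of Simulated Moments for Estimation of Discrete Response Models without Numerical Integration. *Econometrica*, 57(5).

[16] McLeish, D. (2011), A General Method for Debiasing a Monte Carlo Estimator. *Monte Carlo Methods and Applications*, 17(4).

[17] Newey, W. K. and D. McFadden (1994), Large Sample Estimation and Hypothesis Testing. *Handbook of Econometrics*, 4.

[18] Reynaerts, J., R. Varadhan and J. C. Nash (2012), Enhancing the Convergence Properties of the BLP (1995) Contraction Mapping. Working paper.

[19] Rhee, C.-H. and P. W. Glynn (2015), Unbiased Estimation with Square Root Convergence for SDE Models. *Operations Research*, 63(5).

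[20] Vershynin, R. (2018), *High-Dimensional Probability*. Cambridge University Press.

## A Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. By compactness, $\lambda$ is bounded away from zero and one.

For either rule, let $e_t(\theta)$ be the reported shock minus $\xi_t(\theta)$, and let $e(\theta)=T^{-1}\sum_tZ_t'e_t(\theta)$. Write $Q_\epsilon=\|g+e\|^2$, $g^*=g(\theta^*)$ and $e^*=e(\theta^*)$. Expanding the squares gives

$$\begin{aligned}Q_\epsilon(\theta)-Q_\epsilon(\theta^*)={}&Q(\theta)-Q(\theta^*)+2\big(g(\theta)-g^*\big)'e(\theta)\\&+\big(2g^*+e(\theta)+e^*\big)'\big(e(\theta)-e^*\big).\end{aligned}\tag{7}$$

Under the standard rule, (2) gives $\|e\|\le C\epsilon$. The function $g$ is Lipschitz. So (7) and Assumption 2 imply that $r=\|\hat\theta-\theta^*\|$ satisfies $\kappa r^2\le C(\epsilon r+\rho\epsilon+\epsilon^2)$. Hence

$$\|\hat\theta-\theta^*\|\le C(\epsilon+\sqrt{\rho\epsilon}).\tag{8}$$

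### A.1 Proof of Theorem 1

Fix $\omega_0\in\mathcal K$, with eigenvalues $\lambda_0$ and $\lambda_{(2),0}$. Since $\sigma<\bar\sigma$, we can choose $\gamma$ and $\beta$ with

$$\max\{\lambda_0,\lambda_{(2),0}/\lambda_0\}<\gamma<\lambda_0^{\sigma-1},\qquad\lambda_0<\beta<\sqrt{\gamma\lambda_0}.$$

The map $F$ is analytic in $(\xi,\omega)$, the matrix $I-M$ is invertible, and $\lambda$ is simple. Therefore $\xi^*$, $M=M(\xi^*)$, $\lambda$ and its spectral projection $\Pi$ extend holomorphically to a complex neighborhood of $\omega_0$.

Write $y_h=\xi^h-\xi^*$. After shrinking the neighborhood,

$$\|M^h-\lambda^h\Pi\|\le C(\gamma|\lambda|)^h,\qquad\|y_h\|\le C\beta^h,\qquad\beta^2\le\gamma|\lambda|.$$

The first bound is Cauchy's formula for $M^h(I-\Pi)$ on a circle whose radius lies strictly between $\lambda_{(2),0}$ and $\gamma\lambda_0$. For the second, use the sup norm weighted by the Perron eigenvector at $\omega_0$. In this norm $M$ has norm $\lambda_0$ at $\omega_0$, so $F$ contracts at rate $\beta$ on a complex ball of fixed radius around $\xi^*$. The orbit at $\omega_0$ enters that ball in finitely many steps, and by continuity so do nearby orbits. This also shows that all the $y_h$ are holomorphic on one neighborhood. The third bound follows from continuity.

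Let $q_h=y_{h+1}-My_h$. Taylor's theorem gives $\|q_h\|\le C\beta^{2h}\le C(\gamma|\lambda|)^h$. We have $y_h=M^hy_0+\sum_{k<h}M^{h-1-k}q_k$. Define

$$a=\Pi\Big(y_0+\sum_{k\ge0}\lambda^{-k-1}q_k\Big),\qquad r_h=\lambda^{-h}y_h-a.$$

The series converges uniformly, and

$$\|r_h\|\le C\Big(\gamma^h+\sum_{k<h}\gamma^{h-1-k}\gamma^k+\sum_{k\ge h}\gamma^k\Big)\le C(h+1)\gamma^h.$$

Cauchy's estimates give the same bound for the first two derivatives on a smaller neighborhood. For real $\omega$ near $\omega_0$, the bound is at most $C\lambda^{(\sigma-1)h}$. The limit $a=\lim\lambda^{-h}y_h$ does not depend on the local choices, and finitely many neighborhoods cover $\mathcal K$.

It remains to find the sign of $a$. We have $y_{h+1}=\bar M_hy_h$, where $\bar M_h=\int_0^1M(\xi^*+\tau y_h)\,d\tau$. Shifting $\xi$ by $y$ changes each $p_{ij}$ and $s_j$ by a factor of at most $\exp(2\|y\|_\infty)$. Hence $\bar M_h\ge\exp(-6\|y_h\|_\infty)M$ entrywise.

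Since $\sum_h\|y_h\|_\infty<\infty$, the condition $y_0>0$ gives $y_h\ge cM^hy_0$. The matrix $\Pi$ is positive, so $a\ge c\Pi y_0>0$. If $y_0<0$, apply the same argument to $-y_h$. ∎

We record some consequences under Assumption 3. Let $A=(1-\lambda)\|a\|_\infty$, which is bounded away from zero. Then

$$\Delta_h=-\lambda^h(Av+r_h-\lambda r_{h+1}),\qquad d_h=\lambda^h\big(A+O(\lambda^{(\sigma-1)h})\big).\tag{9}$$

Because $d_h$ is decreasing, $c\lambda^h\le d_h\le C\lambda^h$ for all $h$. It follows that $N=\ell/\log(1/\lambda)+O(1)$. It also follows that

$$\log d_h(\theta)-h\log\lambda(\theta)\ \text{ is Lipschitz in }\theta,\text{ uniformly in }h.\tag{10}$$

### A.2 Proof of Theorem 2

By (8), $\hat\theta$ lies in the ball $B=\{\|\theta-\theta^*\|\le C_0\sqrt\epsilon\}$, where $C_0$ is a large constant. For small $\epsilon$, this ball is contained in $\Theta$.

For $h=O(\ell)$ and $\theta\in B$, (10) gives $d_{h,t}(\theta)/d_{h,t}(\theta^*)=1+O(\ell\sqrt\epsilon)$. For $h=N_t(\theta^*)+O(1)$, Theorem 1 shows that $y_{h,t}$ has first derivatives $O(\epsilon\ell)$ and second derivatives $O(\epsilon\ell^2)$ on $B$.

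Let $\iota_t(\theta)=N_t(\theta)-N_t(\theta^*)$. Suppose $\iota_t(\theta)\ne0$, and let $h$ be the smaller of the two counts. Then $\epsilon$ lies between $d_{h,t}(\theta)$ and $d_{h,t}(\theta^*)$, so

$$d_{h,t}(\theta^*)=\epsilon\,\big(1+O(\ell\sqrt\epsilon)\big).\tag{11}$$

By (2), the next step is shorter than $\epsilon$ at both points, so $|\iota_t(\theta)|=1$. Therefore, on $B$,

$$e_t(\theta)-e_t(\theta^*)=\iota_t(\theta)\Delta_{h+1,t}(\theta^*)+O(\epsilon\ell\|\theta-\theta^*\|).\tag{12}$$

Whenever $\iota_t\neq0$, the vector $\Delta_{h+1,t}(\theta^*)$ has sup norm at most $\epsilon$. By (9) and (11), it equals $-\epsilon(\lambda_tv_t+o(1))$. Substituting in (7) gives, uniformly on $B$,

$$Q_\epsilon(\theta)-Q_\epsilon(\theta^*)=Q(\theta)-Q(\theta^*)-\epsilon\sum_t\iota_t(\theta)\psi_t+o(\epsilon).\tag{13}$$

*Part (a).* The jumps in (12) contribute at most $2\bar z\rho\epsilon$ in absolute value to $2g^{*\prime}(e(\theta)-e^*)$. With $r=\|\hat\theta-\theta^*\|$, equation (7) gives

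$$\kappa r^2\le2\bar z\rho\epsilon+C\epsilon\ell r+C\epsilon^2.$$

Solving for $r$ proves (a).

*Part (b).* Let $\mathcal E$ be the set of small tolerances for which $|\log(d_{h,t}(\theta^*)/\epsilon)|\le C\ell\sqrt\epsilon$ for some $h$ and $t$, with $C$ large enough to cover (11). By (2), each interval $[2^{-k-2},2^{-k+1}]$ contains a bounded number of the step lengths $d_{h,t}(\theta^*)$. Thus $\mathcal E\cap[2^{-k-1},2^{-k}]$ has logarithmic measure $O(k2^{-k/2})$, which is summable.

If $\epsilon\notin\mathcal E$, all iteration counts are constant on $B$. Then $Q_\epsilon$ is twice continuously differentiable on $B$, with Hessian $\nabla^2Q(\theta^*)+o(1)$. Assumption 2 makes $\nabla^2Q(\theta^*)$ positive definite.

Differentiate $e_t=\lambda_t^{N_t+1}(a_t+r_{N_t+1,t})$ and use (9) and the formula for $N_t$. At $\theta^*$,

$$\nabla e_t=\frac{\ell\,d_t^*}{(1-\lambda_t)\log(1/\lambda_t)}\,v_t(\nabla\lambda_t)'+O(\epsilon).$$

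Since $\nabla Q(\theta^*)=0$,

$$\nabla Q_\epsilon(\theta^*)=2(\nabla e)'g^*+O(\epsilon)=\ell\sum_td_t^*\zeta_t+O(\epsilon).$$

This is $o(\sqrt\epsilon)$, so the minimizer of $Q_\epsilon$ on $B$ is interior and has the stated expansion. By strong convexity, $\hat\theta$ is within $O(\epsilon^{3/2})$ of it.

*Part (c).* Write $D_h=d_{h,t}(\theta^*)$. By (9), the logarithms of the step lengths in any market $t'$ approach an arithmetic progression with spacing $\log(1/\lambda_{t'})$. For $t'\ne t$, irrationality implies that $\log D_h$ is equidistributed modulo this spacing. So, for small $\tau>0$, the indices $h$ for which

$$I_h=[D_h\exp(-\tau),\,D_h\exp(\tau)]$$

contains a step length of another market at $\theta^*$ have upper density $O(\tau)$. We can therefore fix $\tau$ and an infinite set $\mathcal H$ such that the intervals $I_h$, $h\in\mathcal H$, are disjoint and contain no step length at $\theta^*$ other than $D_h$.

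For $h\in\mathcal H$, the vector $\sum_{t'}d_{t'}^*\zeta_{t'}$ is constant in $\epsilon$ on each side of $D_h$ within $I_h$. Its two values differ by $(D_h-D_{h+1})\zeta_t$, whose norm is at least $(1-L)D_h\|\zeta_t\|$. On at least one side its norm is therefore at least $c\epsilon$. Each side has logarithmic measure $\tau$. Removing $\mathcal E$ and applying (b) proves the second claim.

For the first claim, fix $0<\bar c<|\psi_t|$. For large $h\in\mathcal H$, let

$$B_h=\{\theta:Q(\theta)-Q(\theta^*)\le\bar cD_h\}.$$

This compact set has radius $O(\sqrt{D_h})$. Since $\nabla\lambda_t\neq0$, (10) shows that $d_{h,t}$ is strictly increasing in the direction $\nabla\lambda_t(\theta^*)$ near $\theta^*$. It therefore has no local extremum there. We choose a tolerance, and a point $\theta'$ within distance $D_h$ of $B_h$, as follows.

- If $\psi_t>0$, set $\epsilon=\max_{B_h}d_{h,t}$ and choose $\theta'$ with $d_{h,t}(\theta')>\epsilon$. Then $N_t=h$ on $B_h$ and $N_t(\theta')=h+1$.
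- If $\psi_t<0$, choose $\theta'$ with $d_{h,t}(\theta')<\min_{B_h}d_{h,t}$ and set $\epsilon=d_{h,t}(\theta')$. Then $N_t=h+1$ on $B_h$ and $N_t(\theta')=h$.

In both cases $\epsilon=D_h(1+o(1))$ by (10). So $B$ contains $B_h$ and $\theta'$ if $C_0$ is large. By (11) and the choice of $\mathcal H$, no other market changes its count on $B$. Equation (13) now gives

$$\inf_{B_h}Q_\epsilon\ge Q_\epsilon(\theta^*)-o(\epsilon),\qquad Q_\epsilon(\theta')\le Q_\epsilon(\theta^*)-(|\psi_t|-\bar c)\epsilon+o(\epsilon).$$

Hence $\hat\theta\notin B_h$. It follows that $\bar cD_h<Q(\hat\theta)-Q(\theta^*)\le C\|\hat\theta-\theta^*\|^2$. ∎

### A.3 Proof of Theorem 3

Under Assumption 4, $g$ and $\nabla g$ converge uniformly to their means. Standard GMM theory (Newey and McFadden 1994) gives

$$\theta^*-\theta^0=-Pg(\theta^0)+o_p(T^{-1/2}),\qquad\rho\le\|g(\theta^0)\|=O_p(T^{-1/2}).$$

The second derivatives of $g$ are bounded. So, with probability tending to one, $Q$ is uniformly strongly convex on a fixed small ball around $\theta^0$ and bounded away from zero outside it. Assumption 2 therefore holds with a fixed $\kappa$, with probability tending to one.

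**Lemma 1.** *Let Assumption 4 hold, and let $\eta\to0$ with $\eta\ge T^{-1/2}$. Suppose that $\bar\theta$ minimizes $\|g+e\|^2$ up to $o(\eta^2)$ and that $\bar\theta-\theta^*=O_p(\eta)$. Suppose also that some vector $m_T=O_p(\eta)$ satisfies*

$$\sup_{\|\theta-\theta^0\|\le\sqrt\eta}\|e(\theta)-m_T\|=o_p(\eta).$$

*Then $\bar\theta-\theta^*=-Pm_T+o_p(\eta)$.*

*Proof.* Let $\theta^\dagger=\theta^*-Pm_T$ and $u=g^*+(I-GP)m_T=O_p(\eta)$. At both $\bar\theta$ and $\theta^\dagger$,

$$g(\theta)+e(\theta)=u+G(\theta-\theta^\dagger)+o_p(\eta).$$

The first-order condition for $\theta^*$ gives $G'u=G'g^*=o_p(\eta)$. The objective at $\bar\theta$ thus exceeds the objective at $\theta^\dagger$ by $\|G(\bar\theta-\theta^\dagger)\|^2+o_p(\eta^2)$. This excess is at most $o(\eta^2)$, and $G$ has full column rank. ∎

If $\epsilon\le1/T$, then (8) gives $\hat\theta-\theta^*=O_p(T^{-3/4})$, and the theorem holds. By splitting the sequence, we may assume that $\epsilon>1/T$.

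Let $\eta=\epsilon+T^{-1/2}$, so that $\ell\sqrt\eta\to0$. By (8), $\hat\theta-\theta^*=O_p(\eta)$. Let $B$ now be the ball of radius $\sqrt\eta$ around $\theta^0$.

Consider one market, with $A$, $\lambda$ and $v$ evaluated at $\theta^0$. Define

$$\nu=\frac{\log A+\ell}{\log(1/\lambda)},\qquad\phi=\lceil\nu\rceil-\nu,$$

so that $A\lambda^\nu=\epsilon$. For $h=\nu+O(1)$, Theorem 1 and $\ell\sqrt\eta\to0$ give $d_h(\theta)=A\lambda^h(1+o(1))$, uniformly over $B$ and over markets. Unless $\nu$ is within a nonrandom $o(1)$ of an integer, we therefore have $N(\theta)=\lceil\nu\rceil$ throughout $B$, and

$$\frac{e_t(\theta)}\epsilon=\frac{\lambda^{1+\phi}}{1-\lambda}\,v+o(1).\tag{14}$$

In the exceptional markets, $e_t/\epsilon$ is still bounded, by (2).

Next we show that $\phi$ becomes uniform. Let $Y$ be any bounded function of the market's data, and let $k\neq0$ be an integer. Then

$$E\big[Y\exp(2\pi\mathrm ik\phi)\big]=E\left[Y\exp\Big(\frac{-2\pi\mathrm ik\log A}{\log(1/\lambda)}\Big)\exp\Big(\frac{-2\pi\mathrm ik\ell}{\log(1/\lambda)}\Big)\right].$$

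Condition on $1/\log(1/\lambda)$, which has a density. The right side is then the Fourier transform of a fixed integrable function, evaluated at $k\ell$. It tends to zero by the Riemann–Lebesgue lemma. Hence $(\phi,\lambda,Z'v)$ converges in distribution to $(U,\lambda,Z'v)$, where $U$ is uniform on $[0,1]$ and independent of the rest.

The probability that a market is exceptional thus tends to zero. Also, $\int_0^1\lambda^{1+u}du/(1-\lambda)=\lambda/\log(1/\lambda)$. The summands are bounded and independent, so (14) and Chebyshev's inequality give

$$\sup_B\|e(\theta)-\epsilon m\|=o_p(\epsilon),\qquad m=E\left[\frac{\lambda_t}{\log(1/\lambda_t)}Z_t'v_t\right].$$

Apply Lemma 1 with $m_T=\epsilon m$. ∎

### A.4 Proof of Theorem 4

For a function $f$ on $\Theta$, let $\|f\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant. The key fact is that the leading term of the interpolated path does not depend on the iteration count.

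**Lemma 2.** *Under Assumption 1 with the start (4), each market has a function $w(\theta)$ with $\|w\|_{\rm Lip}\le C$ such that, for $0<x\le1$,*

$$\xi[x]=\xi^*+xw+R(x),\qquad\|R(x)\|_{\rm Lip}\le Cx^\sigma.$$

*Moreover, $\|\Psi(\xi[x])-\xi^*\|_{\rm Lip}\le Cx^2$.*

*Proof.* Apply Theorem 1 with an exponent $\sigma_1\in(\sigma,\bar\sigma)$. Taylor's formula gives

$$x_h=\nabla_\xi s_0(\xi^*)'y_h+\Gamma(y_h,\omega)[y_h,y_h],$$

where $\Gamma$ is a bilinear form depending smoothly on its arguments. Hence

$$x_h=\lambda^h(\chi+\tilde r_h),\qquad\chi=\nabla_\xi s_0(\xi^*)'a.$$

The quadratic term contributes $O((h+1)\lambda^h)$ to $\tilde r_h$ and to its gradient. Since $\sigma_1<2$, both $\tilde r_h$ and its gradient are $O(\lambda^{(\sigma_1-1)h})$.

Both factors of $\chi$ are negative vectors, so $\chi\ge c$ by compactness. We also have $x_h-x_{h+1}\ge c\lambda^h$ for all $h$. For large $h$ this follows from the expansion, and for the remaining $h$ it follows from strict monotonicity and compactness. In particular, $x_{h+1}\ge c\lambda^h$.

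Set $w=a/\chi$ and

$$R_h=y_h-x_hw=\lambda^h(r_h-\tilde r_hw).$$

Then $\|R_h\|\le C\lambda^{\sigma_1h}$ and $\|\nabla_\theta R_h\|\le C(h+1)\lambda^{\sigma_1h}$.

Fix $x$. At any $\theta$ with $x_{h+1}\le x\le x_h$, linear interpolation gives

$$R(x)=\tau R_h+(1-\tau)R_{h+1},\qquad\tau=\frac{x-x_{h+1}}{x_h-x_{h+1}}\in[0,1].$$

The gradients of $x_h$ and $x_{h+1}$ are $O((h+1)\lambda^h)$, so $\|\nabla_\theta\tau\|\le C(h+1)$. On this piece, therefore,

$$\|R(x)\|+\|\nabla_\theta R(x)\|\le C(h+1)\lambda^{\sigma_1h}\le C\lambda^{\sigma h}\le Cx^\sigma.$$

At any $\theta$ with $x\ge x_0$, we have $R(x)=y_0-xw$ and $c\le x\le1$, so the same final bound holds.

For fixed $x$, the sum (5) has finitely many nonzero terms, uniformly in $\theta$, and each term is Lipschitz. Along any segment in $\Theta$, the function $R(x)$ is thus absolutely continuous, and its derivative agrees almost everywhere with that of an active piece. Integrating proves the first claim.

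For the second claim, note that $\Psi$ is smooth, fixes $\xi^*$, and has zero derivative in $\xi$ there. So $\Psi(\xi^*+y)-\xi^*=\Gamma_1(y,\omega)[y,y]$ for a smooth $\Gamma_1$. Take $y=\xi[x]-\xi^*$, for which the first claim gives $\|y\|_{\rm Lip}\le Cx$. ∎

*Step 1: the error in one market.* Substitute Lemma 2 in (6). The terms in $w$ cancel, because $\epsilon+2^K(2^{-K}-2^{1-K})\epsilon=0$. This leaves

$$e_t=R_t(\epsilon)+2^{K_t}\big(R_t(2^{-K_t}\epsilon)-R_t(2^{1-K_t}\epsilon)\big).$$

Since $\sigma>1$, we have $\|e_t\|_{\rm Lip}\le C\epsilon^\sigma$ for every value of $K_t$. Averaging over $K_t$ gives a telescoping sum:

$$Ee_t(\theta)=R_t(\epsilon)+\sum_{k\ge1}\big(R_t(2^{-k}\epsilon)-R_t(2^{1-k}\epsilon)\big)=0\quad\text{for every }\theta.$$

For the Newton variant, the same two formulas hold with $\Psi(\xi[x])-\xi^*$ in place of $R(x)$. The rest of the proof then applies with exponent 2.

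*Step 2: the bound for every realization.* Step 1 gives $\|e\|_{\rm Lip}\le C\epsilon^\sigma$, and $g$ is bounded and Lipschitz. With $r=\|\tilde\theta-\theta^*\|$, equation (7) gives $\kappa r^2\le C\epsilon^\sigma r$.

*Step 3: concentration.* Let $\eta=\epsilon^\sigma/\sqrt T$. The $e_t$ are independent and centered. By Hoeffding's inequality, each coordinate of $e(\theta)$ has sub-Gaussian norm at most $C\eta$. Likewise, each coordinate of $e(\theta)-e(\theta')$ has sub-Gaussian norm at most $C\eta\|\theta-\theta'\|$.

We use Dudley's tail inequality (Vershynin 2018, Theorem 8.1.6) in the following form. Suppose a continuous process on a subset of a ball of radius $\varrho$ in $\mathbb R^p$ has increments with sub-Gaussian norm at most $\eta\|\theta-\theta'\|$. Then its oscillation is at most $C\eta\varrho(\sqrt p+u)$ with probability at least $1-2\exp(-u^2)$. Applied to each coordinate, this gives

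$$\sup_{\|\theta-\theta^*\|\le\varrho}\|e(\theta)-e^*\|\le C\eta\varrho(1+u)\tag{15}$$

with probability at least $1-C\exp(-u^2)$.

Apply (15) with $\varrho=2^k\eta$ and with $\sqrt{u^2+k}$ in place of $u$, for every $k\ge1$. Apply it once more with $\varrho$ equal to the diameter of $\Theta$, and use the sub-Gaussian bound for $e^*$. By a union bound, with probability at least $1-C\exp(-u^2)$, we have $\sup_\Theta\|e\|\le C\eta(1+u)$ and

$$\|e(\theta)-e^*\|\le C\eta r\Big(1+u+\sqrt{\log(2r/\eta)}\Big)\quad\text{whenever }r=\|\theta-\theta^*\|>\eta.$$

*Step 4: the estimator.* On this event, let $r=\|\tilde\theta-\theta^*\|$. Either $r\le\eta$, or (7) and Assumption 2 give

$$\kappa r^2\le C\eta r\Big(1+u+\sqrt{\log(2r/\eta)}\Big).$$

Divide by $\eta r$. The last term grows more slowly than $r/\eta$, so in both cases $r\le C\eta(1+u)$. Choosing $u^2=\log(C/\alpha)$ completes the proof. ∎

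### A.5 Proof of Theorem 5

As shown in A.3, Assumption 2 holds with a fixed $\kappa$ with probability tending to one. Part (a) follows by applying Theorem 4 conditionally on the data.

For part (b), the argument for (15) applies equally to balls centered at $\theta^0$. With radius $T^{-1/4}$, it gives $\sup\|e(\theta)-e(\theta^0)\|=O_p(T^{-3/4})$. Also, $e(\theta^0)=O_p(T^{-1/2})$. Apply Lemma 1 with $\eta=T^{-1/2}$ and $m_T=e(\theta^0)$, and add the expansion of $\theta^*-\theta^0$. This yields

$$\tilde\theta-\theta^0=-P\,\frac1T\sum_{t=1}^TZ_t'\tilde\xi_t(\theta^0)+o_p(T^{-1/2}).$$

The summands are i.i.d., bounded and centered, so the central limit theorem gives the stated limit.

Finally, $e_t(\theta^0)$ has mean zero given the data, so $Z_t'e_t(\theta^0)$ is uncorrelated with $Z_t'\xi_t(\theta^0)$. Hence $V_\epsilon-V=P\operatorname{Var}(Z_t'e_t(\theta^0))P'$, whose norm is at most $C\epsilon^{2\sigma}$. ∎
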